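# The Limits of Solution Predictions for Metric Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

We study metric Uncapacitated Facility Location (UFL) when the algorithm receives a predicted set of facilities. Let $R(x,y)$ be the best expected approximation ratio achievable in polynomial time when the false positives and false negatives have opening cost at most $x\cdot\mathrm{OPT}$ and $y\cdot\mathrm{OPT}$, respectively. If $y=0$, opening the prediction gives ratio $1+x$. We determine how much better one can do: as $x\to0$,
$$R(x,0)=1+x-\Big(\frac{e^2}{18}+o(1)\Big)x^2\ln^2\frac1x .$$
The upper bound comes from a semidefinite pruning algorithm. The lower bound assumes that Unique Games is hard for randomized polynomial time. Under the same assumption, we determine for all $x$ and $y$, up to a constant factor, the advantage over the prediction-free threshold $1.463\ldots$. It is $\Theta\big((y_*-y)_+^2/(1+x)\big)$, where $y_*=0.316\ldots$. Thus false negatives make a prediction useless at a sharp threshold, whereas no bounded mass of false positives does.

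## 1 Introduction

The approximability of metric UFL was settled recently. Guha & Khuller (1999) proved hardness below $\rho_*=1.463\ldots$, the root of $\rho=1+2e^{-\rho}$. The best ratio stood at $1.488$ (Li, 2013) until a new analysis of iterative rounding gave $\rho_*+\varepsilon$ (OpenAI, 2026a). Hajiaghayi et al. (2026) then attained $\rho_*$ itself. Any further constant improvement therefore needs additional information.

Predictions are one source of such information. They have been used for online problems (Lykouris & Vassilvitskii, 2021) and for clustering (Ergun et al., 2022; Fan & Shin, 2025). Antoniadis et al. (2025) proposed predicting a whole solution. Their guarantees are linear in the weights of the false positives and false negatives. For Vertex Cover, they showed that this linear formula is optimal under the Unique Games Conjecture.

The work closest to ours (Anonymous, 2026) brings this model to UFL. It gives a guarantee that is linear in both errors. It also shows, under ETH, that neither dependence can be sublinear for ratios near one. That lower bound does not identify the coefficients, and it does not address large errors. In this paper, we ask how far the guarantee can be improved.

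### 1.1 Problem Setting

An instance has facilities $\mathcal F$ with opening costs $f_i\ge0$, clients $\mathcal C$, and a metric $d$ on $\mathcal F\cup\mathcal C$. A nonempty set $T\subseteq\mathcal F$ has
$$\mathrm{cost}(T)=\mathrm{open}(T)+\mathrm{conn}(T),\qquad \mathrm{open}(T)=\sum_{i\in T}f_i,\qquad \mathrm{conn}(T)=\sum_{j\in\mathcal C}d(j,T).$$
The algorithm also receives a prediction $S\subseteq\mathcal F$. Its errors with respect to an optimal solution $S^*$ are $\eta^+=\mathrm{open}(S\setminus S^*)$ and $\eta^-=\mathrm{open}(S^*\setminus S)$.

Fix constants $x,y\ge0$, and promise that some optimal solution has $\eta^+\le x\,\mathrm{OPT}$ and $\eta^-\le y\,\mathrm{OPT}$. We define $R(x,y)$ as the infimum of the expected approximation ratios of randomized polynomial-time algorithms under this promise. The algorithm may depend on $x$ and $y$.

### 1.2 Error Regimes and Our Contributions

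Let $y_*=1-1/\rho_*=0.316\ldots$ and $\phi(s)=1+s\ln\frac{2(1-s)}{s}$. Combining the algorithm of Anonymous (2026) with the best bifactor approximations now available gives
$$R(x,y)\le\min\{\rho_*,\ x+\phi(y)\}\qquad(0\le y\le y_*).\tag{1}$$
To our knowledge, this is the best previous bound. Our upper bounds need no complexity assumption. Our lower bounds use Assumption (UG) of Section 2.

**(R1) Few false positives and no false negatives.** Our main result is
$$R(x,0)=1+x-\big(e^2/18+o(1)\big)x^2\ln^2(1/x)\qquad(x\to0),$$
proved in Theorems 1 and 3. So the coefficient $1$ of $\eta^+$ is optimal to first order. Unlike for Vertex Cover, however, the linear formula can be beaten, and we find the leading constant of the improvement.

The algorithm builds on Gaussian threshold rounding (Karger et al., 1998), and the lower bound builds on the independent-set test of Austrin et al. (2011). The new ingredient is the role of clients with three nearest facilities. They limit how high a threshold the algorithm can use. A vanishing fraction of such clients imposes the same limit on every efficient algorithm.

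**(R2) Arbitrary errors.** For all $x,y\ge0$, Theorems 2 and 4 give
$$\frac{(y_*-y)_+^2}{1+2.16x}\ \le\ \rho_*-R(x,y)\ \le\ \min\Big\{4.63,\frac{3.54}{x}\Big\}(y_*-y)_+^2 .$$
The two sides differ by a factor below $13$. In contrast, (1) gives no advantage once $x\ge\rho_*-1$.

The algorithm uses the rounding theorem of Hajiaghayi et al. (2026), followed by random augmentation. Those authors use such a step to gain $\Omega(|\mathcal F|^{-1/2})$ in the ratio. Filmus et al. (2024) study a related gain for Maximum Coverage when the solution uses a constant fraction of the sets. The lower bound applies the pairwise-independence method (Austrin & Mossel, 2009; Austrin & Håstad, 2013).

**(R3) Both errors small.** Theorem 5 shows that
$$R(x,y)=1+x+y\ln(2/y)-o(x+y)\qquad(x,y\to0).$$
Hence (1) is optimal to first order, and the loss from false negatives is superlinear. For $x=0$, the lower bound is essentially the bifactor hardness of Jain et al. (2002), and we do not claim it as new.

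We do not determine the second-order term when both errors are positive, or the exact constant in (R2).

## 2 Preliminaries

Direct calculation gives $\ln\frac{2(1-y_*)}{y_*}=\rho_*$ and
$$\phi(0)=1,\qquad\phi(y_*)=\rho_*,\qquad\phi'(y_*)=0,\qquad-\phi''(s)=\frac1{s(1-s)^2}\ge\frac{27}4.\tag{2}$$
Since $R$ is an infimum, we ignore the arbitrarily small errors from solving semidefinite programs and from rounding real constants to rationals.

**Gaussians.** Let $\mathcal N$ be the standard Gaussian measure on $\mathbb R^n$. Jointly Gaussian vectors $G,G'\sim\mathcal N$ have *correlation* $r$ if their cross-covariance is $rI_n$. The one-dimensional upper tail $\bar\Phi$ satisfies $\bar\Phi(t+s)\le e^{-ts}\bar\Phi(t)$ for $s,t\ge0$.

**Unique games.** A unique game consists of a biregular bipartite graph on $U\cup V$ and a permutation $\pi_{uv}$ of $[n]$ for each edge. Its value is the largest fraction of edges on which a labeling $\ell$ satisfies $\ell(v)=\pi_{uv}(\ell(u))$.

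**Assumption (UG).** *For every $\gamma>0$ there is an $n$ such that no bounded-error randomized polynomial-time algorithm distinguishes unique games over $[n]$ of value at least $1-\gamma$ (YES) from those of value at most $\gamma$ (NO).*

This follows from $\mathrm{NP}\not\subseteq\mathrm{BPP}$ together with the Unique Games Conjecture (Khot, 2002). A proof of that conjecture appears in a recent preprint (OpenAI, 2026b).

## 3 Predictions Without False Negatives

Suppose $\eta^-=0$. After adding all facilities of cost zero to $S$, we have $S^*\subseteq S$, and the task is to choose a set $K\subset S$ to close. The case $|S|=1$ is trivial, so assume $|S|\ge2$.

We first express the saving through a weighted hypergraph. For each client $j$, sort $S$ as $i_1,i_2,\dots$ by the distances $d_1\le d_2\le\cdots$ from $j$. Set $d_{|S|+1}=\infty$ and $\bar d_m=\min\{d_m,d_2+2d_1\}$. For $2\le m\le|S|$, client $j$ contributes a hyperedge $I=\{i_1,\dots,i_m\}$ of weight $c_I=\bar d_{m+1}-\bar d_m$. Parallel hyperedges are kept. Define
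$$w_i=f_i-\sum_{j:\,i_1=i}(d_2-d_1),\qquad Q(K)=\sum_{i\in K}w_i-\sum_{I\subseteq K}c_I .$$

Let $\mathrm{nb}(i)$ be a facility of $S\setminus\{i\}$ nearest to $i$. Call $K$ *safe* if $\mathrm{nb}(i)\notin K$ for every $i\in K$. This kind of fallback goes back to Charikar et al. (2002).

**Lemma 1.** *The hyperedges have total weight $2\,\mathrm{conn}(S)$. For every $K\subsetneq S$, we have $\mathrm{cost}(S\setminus K)\ge\mathrm{cost}(S)-Q(K)$, with equality if $K$ is safe.*

Our relaxation has a variable $z_I\in[0,1]$ for each $I\subseteq S$ with $1\le|I|\le3$, indicating that all of $I$ is closed. Write $z_{ii}=z_i$.
$$\begin{aligned}\text{maximize }\ &\textstyle\sum_i w_iz_i\\ \text{subject to }\ &(z_{ik}-z_iz_k)_{i,k\in S}\succeq0,\\ &z_{ik}+z_{il}\le z_i+z_{ikl}\quad\text{for distinct }i,k,l,\\ &z_i=0\quad\text{if }w_i\le0,\\ &\textstyle\sum_{|I|\le3}c_Iz_I\le x\cdot\mathrm{cost}(S).\end{aligned}\tag{3}$$
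By the Schur complement, this is a semidefinite program.

**Algorithm 1** Pruning a Predicted Superset

**Require:** An instance, a prediction $S\supseteq S^*$, a parameter $\zeta\in(0,1/10)$, and a sufficiently small error bound $x$

**Ensure:** A subset of $S$ with the guarantee of Theorem 1

1. Solve (3), and ignore all $i$ with $z_i=0$ in steps 3–5.
2. Set $\theta=\frac23-\zeta$, $\ t=\sqrt{2\theta\ln(1/x)}$, $\ \kappa=e^2t^4x/16$, and $p=\kappa/\bar\Phi(t)$.
3. Sample centered jointly Gaussian $g_i$ with variance $1$ and covariances $(z_{ik}-z_iz_k)/\sqrt{z_iz_k}$ for $i\ne k$.
4. Independently mark each $i$ with probability $pz_i$.
5. Let $K_0=\{i: i\text{ is marked and }g_i>t\}$ and $K=\{i\in K_0:\mathrm{nb}(i)\notin K_0\}$.
6. **Return** $S\setminus K$.

The covariance matrix in step 3 is positive semidefinite. It arises by rescaling the matrix in (3) and then increasing the diagonal entries from $1-z_i$ to $1$.

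A higher threshold $t$ suppresses negatively correlated pairs, but it favors positively correlated triples. The triples remain negligible as long as $\theta<2/3$.

**Theorem 1.** *Fix $\zeta$, and let $x$ be sufficiently small in terms of $\zeta$. If $S^*\subseteq S$ and $\eta^+\le x\,\mathrm{OPT}$, then Algorithm 1 has expected ratio at most $1+x-(e^2/18-O(\zeta))x^2\ln^2(1/x)$. Consequently, as $x\to0$,*
$$R(x,0)\le1+x-\big(e^2/18-o(1)\big)x^2\ln^2(1/x).$$

## 4 Predictions With Large Errors

When $x$ is large, we cannot afford to open $S$. Instead, we use $S$ to steer the standard linear relaxation. A fractional solution satisfies $0\le a_{ij}\le a_i\le1$ and $\sum_ia_{ij}=1$. Its connection cost is $C(a)=\sum_{i,j}a_{ij}d(i,j)$.

**Lemma 2** (Hajiaghayi et al., 2026, Theorem 4.1)**.** *Given any rational fractional solution $a$ and any nonnegative rational opening costs $f'$, one can find in polynomial time a set $T$ with*
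$$\sum_{i\in T}f'_i+\mathrm{conn}(T)\le\sum_if'_ia_i+(1+2/e)\,C(a).$$

We round and then open further facilities at random. A facility selected twice is paid for once, which saves an amount quadratic in $a_i$. The prediction lets us find a fractional solution on which this saving is large.

**Algorithm 2** Rounding Guided by a Prediction

**Require:** An instance, a prediction $S$, and parameters $\lambda\ge1$ and $c\in[0,1]$

**Ensure:** A solution with the guarantee of Theorem 2

1. Set $t=\lambda-1$. Find a fractional solution $a$ minimizing $\lambda\sum_if_ia_i-2tc\sum_{i\in S}f_ia_i+(1+2e^{-\lambda})C(a)$.
2. Obtain $T$ from Lemma 2 with $f'_i=e^{t(1-a_i)}f_i$.
3. Put each $i\in\mathcal F$ into $T'$ independently with probability $1-e^{-ta_i}$.
4. **Return** $T\cup T'$.

**Theorem 2.** *Let $H=\mathrm{open}(S\cap S^*)$, and read $0/0$ as $0$. With $c=H/\mathrm{open}(S)$, Algorithm 2 has expected cost at most*
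$$\lambda\,\mathrm{open}(S^*)+(1+2e^{-\lambda})\,\mathrm{conn}(S^*)-(\lambda-1)\frac{H^2}{H+\eta^+}.\tag{4}$$
*Trying a grid of parameters gives $R(x,y)\le\rho_*-(y_*-y)_+^2/(1+2.16x)$ for all $x,y\ge0$.*

## 5 Lower Bounds

All our hard instances combine the distances $1$ and $3$ of Guha & Khuller (1999) with the long-code reduction of Khot et al. (2007).

A *test of bias* $\delta\in(0,1)$ is a rational distribution on $\{0,1\}^m$ in which each bit has mean $\delta$ and the all-ones string never occurs. The bits stand for the facilities near one client, with $1$ meaning closed. For a measurable $h:\mathbb R^n\to[0,1]$, define
$$\Lambda(h)=\mathbb E\prod_{s=1}^m h(G_s),$$
where $G_1,\dots,G_m\sim\mathcal N$ are jointly Gaussian with the same pairwise correlations as the bits. For a mixture of tests, $\Lambda$ is the corresponding weighted average.

**Lemma 3.** *Fix a finite rational mixture of tests of bias $\delta$, and fix $W,\varepsilon>0$. There are $\gamma>0$ and a polynomial-time reduction from unique games over any fixed alphabet to metric UFL with the following properties. The facilities have total opening cost $W$, and every solution has connection cost at least $1$. Moreover:*

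- *(YES) $\mathrm{OPT}\le1+W(1-\delta)+\varepsilon$.*
- *(NO) $\mathrm{OPT}\ge1+W-\sup_{n,h}\{W\,\mathbb E_{\mathcal N}h-2\Lambda(h)\}-\varepsilon$.*

The errors $\eta^\pm$ refer to a true optimum, which need not be the solution planted by the reduction. The next definition accounts for this.

Call $(X,Y,B,N)$ *hard* if, for every $\varepsilon>0$, there are $\gamma>0$ and a polynomial-time reduction from unique games over any fixed alphabet to instances with predictions such that:

- (YES) $\mathrm{OPT}\le(1+\varepsilon)B$, and every optimal solution has $\eta^+\le(1+\varepsilon)X$ and $\eta^-\le(1+\varepsilon)Y$.
- (NO) $\mathrm{OPT}\ge N-\varepsilon$.

**Lemma 4.** *Positive linear combinations of hard tuples are hard. Under (UG), if $(x,y,1,N)$ is hard, then $R(x,y)\ge N$.*

The sharp constant rests on two Gaussian inequalities. Let $h:\mathbb R^n\to[0,1]$ have mean $\sigma>0$ under $\mathcal N$, and let $b=\mathbb E[G\,h(G)]/\sigma$ be its barycenter.

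The first inequality says that $h$ needs a large barycenter to benefit from a weak negative correlation. It is a barycenter-sensitive relative of reverse hypercontractivity (Borell, 1982). Nakamura & Tsuji (2024) give a related improvement for even functions.

**Lemma 5.** *If $G,G'$ have correlation $-r$ with $0<r<1$, then*
$$\mathbb E[h(G)h(G')]\ge\sigma^2\exp\Big(-\frac{r|b|^2+4r^2\ln(1/\sigma)}{1-r^2}\Big).$$

The second says that positively correlated triples detect a large barycenter.

**Lemma 6.** *Let $G_1,G_2,G_3$ have pairwise correlation $r\in[1/4,1/2]$, and put $\beta=3r/(1+2r)$. If $\mathbb E\prod_sh(G_s)\le M\sigma^3$ with $M\ge1$, then $|b|\le\sqrt{(\ln M)/\beta}+O(1)$, where the constant is absolute.*

Mixing a pair test with a small amount of a triple test gives the main lower bound.

**Theorem 3.** *As $x\to0$, the tuple $\big(x,\,0,\,1,\,1+x-(e^2/18+o(1))x^2\ln^2(1/x)\big)$ is hard. Hence, under (UG),*
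$$R(x,0)=1+x-\big(e^2/18+o(1)\big)x^2\ln^2(1/x).$$

A pairwise independent test handles large errors.

**Theorem 4.** *Under (UG), for all $x,y\ge0$,*
$$R(x,y)\ge\rho_*-\min\{4.63,\,3.54/x\}\,(y_*-y)_+^2 .$$
*Together with Theorem 2, this shows that $R(x,y)<\rho_*$ if and only if $y<y_*$.*

Combining the two families of instances settles the first-order behavior.

**Theorem 5.** *Under (UG), $R(0,y)=\phi(y)$ for $0\le y\le y_*$, and $R(x,y)=1+x+y\ln(2/y)-o(x+y)$ as $(x,y)\to(0,0)$.*

## AI Use Statement

This manuscript, including its proofs, was produced by an AI system.

## A Proof of Lemma 1

The weights contributed by a client telescope to $(d_2+2d_1)-d_2=2d_1$. This proves the first claim. Telescoping also gives
$$\mathrm{cost}(S)-Q(K)=\mathrm{open}(S\setminus K)+\sum_j\min\{d(j,S\setminus K),\ d_2+2d_1\},$$
which is at most $\mathrm{cost}(S\setminus K)$.

Let $K$ be safe. For each client $j$, either $i_1$ or $\mathrm{nb}(i_1)$ remains open. Moreover,
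$$d(j,\mathrm{nb}(i_1))\le d_1+d(i_1,i_2)\le2d_1+d_2.$$
So each minimum above equals $d(j,S\setminus K)$. □

## B Proof of Theorem 1

If $\mathrm{OPT}=0$, then $\mathrm{cost}(S)=0$, no $w_i$ is positive, and the algorithm returns $S$. Otherwise, scale so that $\mathrm{OPT}=1$. Then $\mathrm{conn}(S)\le1$, and $\Delta:=\mathrm{cost}(S)-1$ lies in $[0,x]$.

**The relaxation.** Let $K^*=\{i\in S\setminus S^*:w_i>0\}$. By Lemma 1,
$$Q(K^*)\ge Q(S\setminus S^*)\ge\Delta\ge0.$$
Therefore $\sum_{I\subseteq K^*}c_I\le\sum_{i\in K^*}w_i\le\eta^+\le x$. So $z_I=\mathbf 1[I\subseteq K^*]$ is feasible for (3), and the computed solution has $\sum_iw_iz_i\ge\Delta$.

**Single facilities.** Put $\mu=\bar\Phi(t)=x^{\theta+o(1)}$, so that $p=x^{1-\theta+o(1)}$. Facility $i$ belongs to $K$ whenever it belongs to $K_0$ and $\mathrm{nb}(i)$ is unmarked. Hence $\Pr[i\in K]\ge(1-p)\kappa z_i$.

**Hyperedges.** Set $z_I=0$ for $|I|\ge4$. We claim that, for small $x$, every hyperedge satisfies
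$$\Pr[I\subseteq K_0]\le\frac{\kappa x}{4(1-\zeta)^2}+\frac{p\kappa}{\zeta}z_I.\tag{5}$$
We may assume that $z_i>0$ for all $i\in I$. The first term of (5) exceeds $x^2$ for small $x$.

*Pairs.* Let $I=\{i,k\}$ and $s=\sqrt{z_iz_k}$. If $z_I>\zeta s^2$, the probability is at most $p^2s^2\mu\le p\kappa z_I/\zeta$.

Otherwise, $g_i$ and $g_k$ have correlation $-a$ with $a\ge(1-\zeta)s$. Conditioned on any value $g_i>t$, the event $g_k>t$ has probability at most $\bar\Phi(t+at)\le\mu e^{-at^2}$. Using $\max_{s\ge0}s^2e^{-cs}=4/(ec)^2$, we obtain
$$\Pr[I\subseteq K_0]\le\kappa^2s^2e^{-(1-\zeta)st^2}\le\frac{4\kappa^2}{e^2(1-\zeta)^2t^4}=\frac{\kappa x}{4(1-\zeta)^2}.$$

*Triples.* Let $s=\min_{i\in I}z_i$. If $z_I>\zeta s$, the probability is at most $p^3s\mu\le p\kappa z_I/\zeta$.

Otherwise, the AM–GM inequality and the second constraint of (3) give
$$\mathrm{Var}\sum_{i\in I}g_i\le3+\sum_{\{i,k\}\subset I}\Big(\frac{z_{ik}}{z_i}+\frac{z_{ik}}{z_k}\Big)\le3+\sum_{i\in I}\frac{z_i+z_I}{z_i}\le6+3\zeta.$$
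For $I\subseteq K_0$, this Gaussian sum must exceed $3t$. So the probability is at most
$$p^3\exp\Big(-\frac{9t^2}{12+6\zeta}\Big)=x^{\,3-3\theta(1+\zeta)/(2+\zeta)+o(1)}.$$
This is $o(x^2)$, because $3\theta(1+\zeta)=(2-3\zeta)(1+\zeta)<2$.

*Larger hyperedges.* The probability is at most $p^4\mu=x^{2+3\zeta+o(1)}=o(x^2)$. This completes the proof of (5).

**Total cost.** The set $K$ is safe and contains only facilities with $w_i>0$. Also, $\sum_Ic_I\le2$ and $\sum_Ic_Iz_I\le2x$. Lemma 1 and (5) yield
$$\begin{aligned}\mathbb E\,\mathrm{cost}(S\setminus K)&\le1+\Delta-(1-p)\kappa\Delta+\frac{\kappa x}{2(1-\zeta)^2}+\frac{2p\kappa x}{\zeta}\\&\le1+x-\kappa x\Big(1-\frac1{2(1-\zeta)^2}-p-\frac{2p}\zeta\Big),\end{aligned}$$
where the second line uses $\Delta\le x$ and $\kappa<1$. For small $x$, the bracket is $\frac12-O(\zeta)$. Finally,
$$\kappa x=\frac{e^2\theta^2}{4}x^2\ln^2(1/x)=\Big(\frac{e^2}9-O(\zeta)\Big)x^2\ln^2(1/x).$$
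This proves the first statement. The second follows because $\zeta$ is arbitrary. □

## C Proof of Theorem 2

Fix a client $j$, and let $m(s)=\sum_{i:\,d(i,j)\le s}a_{ij}\in[0,1]$. By independence and convexity,
$$\Pr[d(j,T')>s]\le e^{-tm(s)}\le e^{-t}+(1-e^{-t})(1-m(s)).$$
Integrating over $0\le s<d(j,T)$ and summing over clients gives
$$\mathbb E\,\mathrm{conn}(T\cup T')\le e^{-t}\mathrm{conn}(T)+(1-e^{-t})C(a).$$
The expected opening cost is $\sum_if_i(1-e^{-ta_i})+e^{-t}\sum_{i\in T}f'_i$. Adding the two bounds and applying Lemma 2,
$$\mathbb E\,\mathrm{cost}(T\cup T')\le\sum_if_i\big(1-(1-a_i)e^{-ta_i}\big)+(1+2e^{-\lambda})C(a).$$

Since $e^{-ta_i}\ge1-ta_i$, the coefficient of $f_i$ is at most $\lambda a_i-ta_i^2$. Use $-a_i^2\le c^2-2ca_i$ for $i\in S$, and $-a_i^2\le0$ for $i\notin S$. The expected cost is then at most the objective of step 1 plus $tc^2\mathrm{open}(S)$. Comparing that objective with its value at $S^*$ bounds the expected cost by
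$$\lambda\,\mathrm{open}(S^*)+(1+2e^{-\lambda})\mathrm{conn}(S^*)-t\big(2cH-c^2\mathrm{open}(S)\big).$$
This proves (4).

Now scale so that $\mathrm{OPT}=1$, and put $F=\mathrm{open}(S^*)$. Since $\mathrm{open}(S)\le1+x$, a grid of constant size approximates the choices of $(\lambda,c)$ below to any desired accuracy in cost. Capping $\lambda$ at $\lambda_0\ge\rho_*$ adds at most $2e^{-\lambda_0}$ to the bounds. We return the cheapest solution found.

The choice $\lambda=\rho_*$ always gives ratio at most $\rho_*$. So assume $D:=y_*-y>0$.

*Case $F\le y_*$.* Take $\lambda=\ln\frac{2(1-F)}F\ge\rho_*$. Then (4) is at most $\phi(F)-(\rho_*-1)H^2/(y_*+x)$. Note that $(y_*-F)+H=y_*-\eta^-\ge D$. By (2) and Cauchy–Schwarz, the advantage over $\rho_*$ is at least
$$\frac{27}8(y_*-F)^2+\frac{(\rho_*-1)H^2}{y_*+x}\ge\frac{D^2}{\frac8{27}+\frac{y_*+x}{\rho_*-1}}\ge\frac{D^2}{1+2.16x}.$$

*Case $F>y_*$.* Here $H\ge D$. Taking $\lambda=\rho_*$ gives an advantage of at least $(\rho_*-1)D^2/(D+x)$. Since $D\le y_*$, this is again at least $D^2/(1+2.16x)$. □

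## D Proof of Lemma 3

We use the following form of the invariance principle (Mossel, 2010; Isaksson & Mossel, 2012, Section 3). The influence of a variable on a multilinear polynomial is the sum of the squared coefficients of the monomials containing it.

> Fix a test, a degree $k$, a Lipschitz function $\Psi:\mathbb R^m\to\mathbb R$, and $\varepsilon'>0$. There is $\tau>0$ for which the following holds for every $n$. Let $P$ be a multilinear polynomial in $n$ variables with degree at most $k$, squared coefficients summing to at most $1$, and all influences at most $\tau$. Draw the $n$ columns of $(\omega^1,\dots,\omega^m)$ independently from the test. Let $\bar\omega^s$ be $\omega^s$ with its bits standardized to mean $0$ and variance $1$. Then
> $$\big|\mathbb E\Psi(P(\bar\omega^1),\dots,P(\bar\omega^m))-\mathbb E\Psi(P(G_1),\dots,P(G_m))\big|\le\varepsilon'.$$

**Construction.** Let $\mu_\delta$ be the $\delta$-biased product measure on $\{0,1\}^n$. Create a facility $(v,\omega)$ of cost $W\mu_\delta(\omega)/|V|$ for each $v\in V$ and $\omega\in\{0,1\}^n$. For a permutation $\pi$, define $\pi\omega$ by $(\pi\omega)_{\pi(a)}=\omega_a$.

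The clients are the outcomes of the following experiment, weighted by their probabilities.

1. Choose a test from the mixture, a uniform $u\in U$, and independent uniform neighbors $v_1,\dots,v_m$ of $u$.
2. Draw the columns of $(\omega^1,\dots,\omega^m)$ independently from the test.
3. Obtain $\tilde\omega^s$ from $\omega^s$ by resampling each bit from $\mathrm{Bernoulli}(\delta)$, independently with a small rational probability $\xi$.

The client is at distance $1$ from the facilities $(v_s,\pi_{uv_s}\tilde\omega^s)$ and at distance $3$ from all others. Distinct clients are at distance $2$, as are distinct facilities. These distances form a metric.

By biregularity, the client weights have a polynomially bounded common denominator. Duplicating clients and dividing all distances by this denominator gives an equivalent unweighted instance.

For a set $K$ of closed facilities, put $A_u(\omega)=\mathbb E_{v\sim u}\mathbf 1_K(v,\pi_{uv}\omega)$ and $\tilde A_u(\omega)=\mathbb E[A_u(\tilde\omega)\mid\omega]$. Then
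$$\mathrm{cost}(\mathcal F\setminus K)=1+W-\mathbb E_u\Big[W\,\mathbb E\tilde A_u-2\,\mathbb E\prod_s\tilde A_u(\omega^s)\Big].\tag{6}$$
In the error bounds below, $m$ is the largest arity in the mixture.

**YES case.** Take a labeling $\ell$ of value at least $1-\gamma$, and close $K=\{(v,\omega):\omega_{\ell(v)}=1\}$. This saves $W\delta$ in opening cost.

Suppose that all of a client's edges $uv_s$ are satisfied and that no bit in column $\ell(u)$ was resampled. That column is not all ones, so the client has an open facility at distance $1$. The cost is therefore at most $1+W(1-\delta)+2m(\gamma+\xi)$.

**NO case.** Fix $K$, and expand all functions in the standardized bits. Call $u$ *bad* if some coordinate $a$ has influence above $\tau$ on the part of $A_u$ of degree at most $k$.

For a bad $u$, convexity shows that at least a $\tau/2$ fraction of its neighbors $v$ have low-degree influence at least $\tau/2$ for $\mathbf 1_K(v,\cdot)$ at $\pi_{uv}(a)$. Each $v$ has at most $2k/\tau$ coordinates of such influence. Label $u$ by $a$, and label $v$ by a random one of these coordinates. In expectation, this satisfies at least a $\Pr[u\text{ bad}]\,\tau^2/(4k)$ fraction of the edges. Hence $\Pr[u\text{ bad}]\le4k\gamma/\tau^2$.

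For every other $u$, let $P$ be the part of $\tilde A_u$ of degree at most $k$, and let $h$ be $P$ clipped to $[0,1]$. Because $\tilde A_u$ takes values in $[0,1]$,
$$\|h(\bar\omega)-\tilde A_u(\omega)\|_2\le\|P(\bar\omega)-\tilde A_u(\omega)\|_2\le(1-\xi)^k.$$
Apply the invariance principle to one clipped coordinate and to the product of all clipped coordinates. It shows that the bracket in (6) is at most
$$W\,\mathbb E_{\mathcal N}h-2\Lambda(h)+(W+2)\big(m(1-\xi)^k+\varepsilon'\big).$$
For bad $u$, the bracket is at most $W$. The supremum in the lemma is nonnegative, as $h=0$ shows. Choosing $\xi$, $\varepsilon'$, $k$, $\tau$, $\gamma$ in this order makes the total error at most $\varepsilon$. None of these choices depends on $n$. □

## E Proof of Lemma 4

Scaling all costs and distances scales a tuple. To add two tuples, apply both reductions to the same game and place the resulting instances at a very large mutual distance. Optimal costs and prediction errors then add.

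Let $(x,y,1,N)$ be hard, and suppose that an algorithm has ratio $r<N$ under the promise $(x,y)$. Choose $\varepsilon$ with $r(1+2\varepsilon)<N-\varepsilon$.

For each multiple $c$ of $\varepsilon$ in $[0,1+2\varepsilon]$, form a padded instance. It has an additional remote facility of cost zero, with one client at distance $c$ from it. Padding raises the optimum by $c$ and leaves the errors unchanged.

In the YES case, some $c$ puts the padded optimum in $[1+\varepsilon,1+2\varepsilon]$. The promise holds for this $c$. By Markov's inequality, the algorithm's output satisfies $\mathrm{cost}-c<N-\varepsilon$ with constant probability. In the NO case, no solution satisfies this for any $c$. Trying every $c$ and repeating contradicts (UG). □

## F Proof of Lemma 5

Let $\nu$ be the probability measure with density $h/\sigma$ with respect to $\mathcal N$. Since $h\le1$, its relative entropy is at most $\ln(1/\sigma)$.

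Talagrand (1996) proved that the squared quadratic transport distance between $\mathcal N$ and $\nu$ is at most twice this entropy. By Brenier (1991), a map $\Theta$ attains the optimal transport from $\mathcal N$ to $\nu$. Put $Z=\Theta(G)-G$ and $Z'=\Theta(G')-G'$. Then
$$\mathbb EZ=b,\qquad\mathbb E|Z|^2\le2\ln(1/\sigma).$$

The density of $(G,G')$ with respect to $\mathcal N\otimes\mathcal N$ is
$$J(a,a')=(1-r^2)^{-n/2}\exp\Big(-\frac{r^2(|a|^2+|a'|^2)+2r\langle a,a'\rangle}{2(1-r^2)}\Big).$$
Changing variables and applying Jensen's inequality gives
$$\frac{\mathbb E[h(G)h(G')]}{\sigma^2}=\iint J\,d\nu\,d\nu=\mathbb E\frac{J(\Theta(G),\Theta(G'))}{J(G,G')}\ge\exp\Big(\mathbb E\ln\frac{J(G+Z,G'+Z')}{J(G,G')}\Big).$$
By symmetry, the last expectation equals
$$-\frac{r^2\big(2\mathbb E\langle G,Z\rangle+\mathbb E|Z|^2\big)+r\big(2\mathbb E\langle G',Z\rangle+\mathbb E\langle Z,Z'\rangle\big)}{1-r^2}.$$

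Since $\mathbb E[G'\mid G]=-rG$, the terms in $\langle G,Z\rangle$ and $\langle G',Z\rangle$ cancel. Expanding $Z$ into its Hermite components $Z^{=k}$ gives
$$\mathbb E\langle Z,Z'\rangle=\sum_{k\ge0}(-r)^k\,\mathbb E|Z^{=k}|^2\le|b|^2+r^2\,\mathbb E|Z|^2.$$
The numerator is therefore at most $r|b|^2+(r^2+r^3)\mathbb E|Z|^2\le r|b|^2+4r^2\ln(1/\sigma)$. □

## G Proof of Lemma 6

Rotate so that $b$ points along the first axis, and let $\bar h$ be the average of $h$ over the remaining coordinates. Write $G_s=\sqrt r\,Y_0+\sqrt{1-r}\,Y_s$ with independent $Y_0,\dots,Y_3\sim\mathcal N$. Then
$$\mathbb E\prod_sh(G_s)=\mathbb E\big[\mathbb E[h(G_1)\mid Y_0]^3\big].$$
By Jensen's inequality over the last $n-1$ coordinates of $Y_0$, replacing $h$ by $\bar h$ does not increase this quantity. The replacement preserves $\sigma$ and $|b|$. We may therefore assume $n=1$ and $b\ge0$.

The covariance matrix of $(G_1,G_2,G_3)$ has eigenvalues $1+2r,\,1-r,\,1-r$, and its determinant is at most $1$. So the density of this triple at $a\in\mathbb R^3$, relative to three independent Gaussians, is at least
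$$\exp\Big(\beta\bar a^2-\frac{r}{2(1-r)}\sum_s(a_s-\bar a)^2\Big),\qquad\bar a=\frac{a_1+a_2+a_3}3.$$
For an integer $k\ge0$ and $a\in[k,k+1)^3$, this is at least $e^{\beta k^2-1/2}$.

Let $p_k=\sigma^{-1}\int_k^{k+1}h\,d\mathcal N$. The hypothesis now gives $p_k^3\,e^{\beta k^2-1/2}\le M$. Put $k_0=\big\lceil\sqrt{(\ln M+1/2)/\beta}\,\big\rceil$. Since $\beta\ge1/2$, we get $p_{k_0+i}\le e^{-i^2/6}$ for all $i\ge0$. Hence
$$b\le k_0+\sum_{i\ge0}(i+1)p_{k_0+i}\le\sqrt{(\ln M)/\beta}+O(1).\qquad\square$$

## H Proof of Theorem 3

Let $L=\ln(1/x)$, and choose a rational $\delta=(1+o(1))\frac3{2L}$. Put
$$W=\frac{x}{\delta-x(1-\delta)}=\Big(\frac23+o(1)\Big)xL,\qquad B=1+W(1-\delta).$$
These choices give $W\delta=xB$. Apply Lemma 3 to the following mixture, and use the prediction $S=\mathcal F$.

- **Pair test, with weight $1-\delta$.** The strings $10$ and $01$ each have probability $\delta$, and $00$ has the rest. The correlation is $-r$, where $r=\delta/(1-\delta)$.
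- **Triple test, with weight $\delta$.** The strings $110$, $101$ and $011$ each have probability $\delta/2$, and $000$ has the rest. The pairwise correlation is $(1/2-\delta)/(1-\delta)=1/2-o(1)$.

Both tests have bias $\delta$. Write $\Lambda=(1-\delta)\Lambda_2+\delta\Lambda_3$.

**YES case.** We have $\mathrm{OPT}\le B+\varepsilon$ and $\eta^-=0$. It remains to bound $\eta^+$ for an arbitrary optimal solution $\mathcal F\setminus K$. In the notation of Appendix D, let $a_u=\mathbb E\tilde A_u$ and $a=\mathbb E_ua_u$, so that $\eta^+=Wa$.

The pair test multiplies the degree-$k$ Fourier weight by $(-r)^k\ge-r$. Since $\mathrm{Var}\,\tilde A_u\le a_u(1-a_u)$,
$$\mathbb E[\tilde A_u(\omega^1)\tilde A_u(\omega^2)]\ge a_u^2-ra_u(1-a_u)=\frac{a_u(a_u-\delta)}{1-\delta}.$$
The triple test contributes a nonnegative amount. By (6) and convexity,
$$\mathrm{OPT}\ge1+W(1-a)+2a(a-\delta)=B+(2a-W)(a-\delta).$$
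For small $x$ we have $W<\delta$, so $a\le\delta+\varepsilon/\delta$. Thus $\eta^+\le xB+\varepsilon$.

**NO case.** We show that, uniformly over $n$ and $h$, with $\sigma=\mathbb E_{\mathcal N}h$,
$$W\sigma-2(1-\delta)\Lambda_2(h)-2\delta\Lambda_3(h)\le\big(e^2/18+o(1)\big)x^2L^2.\tag{7}$$
If $\sigma<x$, the left side is at most $Wx=O(x^2L)$. So assume that $\sigma\ge x$ and that the left side is positive. Then
$$\frac{\Lambda_3(h)}{\sigma^3}\le\frac{W}{2\delta x^2}=e^{(1+o(1))L}.$$
Lemma 6, with $\beta=3/4-o(1)$, gives $|b|^2\le(4/3+o(1))L$. It follows that $r|b|^2\le2+o(1)$. Also, $r^2\ln(1/\sigma)\le r^2L=o(1)$. Lemma 5 now yields $\Lambda_2(h)\ge e^{-2-o(1)}\sigma^2$.

The left side of (7) is therefore at most
$$W\sigma-(2-o(1))e^{-2}\sigma^2\le(1+o(1))\frac{e^2W^2}8=\Big(\frac{e^2}{18}+o(1)\Big)x^2L^2.$$
This proves (7).

Let $g$ denote the right side of (7). Since $1+W=B+xB$, we have shown that $(xB,\,0,\,B,\,B+xB-g)$ is hard. Dividing by $B\ge1$ shows that $(x,0,1,1+x-g)$ is hard. Lemma 4 and Theorem 1 complete the proof. □

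## I Proof of Theorem 4

For an integer $q\ge2$, consider the following test on $q+1$ bits. With probability $1/q^2$, all bits are zero. Otherwise exactly one bit, chosen uniformly, is zero.

Each bit is zero with probability $1/q$, and any two are both zero with probability $1/q^2$. So the bias is $1-1/q$, the bits are uncorrelated, and $\Lambda(h)=(\mathbb E_{\mathcal N}h)^{q+1}$.

Fix $s\in(0,y_*]$ and put $\lambda=\ln\frac{2(1-s)}s$. Apply Lemma 3 with $W=qs/(1-s)$, and scale the instance by $1-s$. Up to $\varepsilon$, the optimum is at most $1$ in the YES case. In the NO case it is at least
$$N_q(s)=\min_{\sigma\in[0,1]}\big\{qs(1-\sigma)+(1-s)(1+2\sigma^{q+1})\big\}.$$
The minimizer satisfies $\sigma^q=\frac q{q+1}e^{-\lambda}$, so $\sigma\le e^{-\lambda/q}\le1-\lambda/q+\lambda^2/(2q^2)$. Consequently,
$$N_q(s)=1-s+qs\Big(1-\frac{q\sigma}{q+1}\Big)\ge\phi(s)-\frac{s(1+\lambda+\lambda^2/2)}{q+1}.$$

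We use these instances with two different predictions.

*The empty prediction.* Every solution has connection cost at least $1-s$. So in the YES case, every optimum has opening cost at most $s+\varepsilon$. Taking $q$ large shows that
$$(0,\ s,\ 1,\ \phi(s))\ \text{ is hard for every } s\in(0,y_*].\tag{8}$$

*The full prediction.* Here $\eta^-=0$ and $\eta^+\le qs$. At $s=y_*$ we have $\lambda=\rho_*$ and $1+\rho_*+\rho_*^2/2<3.54$. Hence
$$\big(qy_*,\ 0,\ 1,\ \rho_*-3.54\,y_*/(q+1)\big)\ \text{ is hard}.\tag{9}$$

The function $R$ is nondecreasing in both arguments, so (8) and Lemma 4 settle the case $y\ge y_*$. Otherwise, put $D=y_*-y$.

By (8), or trivially if $y=0$, we have $R(x,y)\ge\phi(y)$. Taylor's formula and (2) give
$$\frac{\rho_*-\phi(y)}{D^2}=\int_0^1(1-v)\,|\phi''(y_*-vD)|\,dv.$$
Because $|\phi''|$ decreases on $(0,1/3)$, this ratio is largest at $y=0$. There it equals $(\rho_*-1)/y_*^2<4.63$. Hence $R(x,y)\ge\rho_*-4.63D^2$.

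If $x<2D$, then $3.54/x>4.63$ and we are done. Otherwise, let $q=\lfloor x/D\rfloor\ge2$. Combine (9) with weight $D/y_*$ and (8) at $s=y_*$ with weight $y/y_*$, omitting the latter if $y=0$. The resulting hard tuple is
$$\big(qD,\ y,\ 1,\ \rho_*-3.54D/(q+1)\big).$$
Since $qD\le x<(q+1)D$, Lemma 4 gives $R(x,y)\ge\rho_*-3.54D^2/x$. □

## J Proof of Theorem 5

**Upper bound.** We verify (1) by the argument of Anonymous (2026, Theorem 3). If $y=0$, open $S$ together with all facilities of cost zero.

If $0<y\le y_*$, put $\lambda=\ln\frac{2(1-y)}y$ and $\lambda_c=1+2e^{-\lambda}=1/(1-y)$. Then $\lambda\ge\rho_*\ge\lambda_c$. Make the facilities of $S$ free, run Algorithm 2 with $c=0$, and add $S$ to its output. The expected cost in the original instance is at most
$$\mathrm{open}(S)+\lambda\eta^-+\lambda_c\,\mathrm{conn}(S^*)\le\lambda_c\mathrm{OPT}+\eta^++(\lambda-\lambda_c)\eta^-\le(x+\phi(y))\,\mathrm{OPT}.$$
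Note that $\phi(y)=1+y\ln(2/y)-O(y^2)$.

**Lower bound.** For $x=0$, (8) gives $R(0,y)=\phi(y)$. For $y=0$, apply Theorem 3.

For small positive $x$ and $y$, combine two tuples. Give weight $\sqrt x$ to the tuple of Theorem 3 with parameter $\sqrt x$. Give weight $1-\sqrt x$ to (8) with $s=y/(1-\sqrt x)$. The first three entries of the combination are $(x,y,1)$, so Lemma 4 gives
$$R(x,y)\ge1+x-O\big(x^{3/2}\ln^2(1/x)\big)+y\ln\frac{2(1-\sqrt x-y)}{y}=1+x+y\ln\frac2y-o(x+y).\qquad\square$$
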